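\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{proposition}{Proposition}
\newcommand{\Out}{\mathbb{O}}
\newcommand{\Lot}{\mathcal{L}}
\newcommand{\mhard}{\mu_{\mathrm{hard}}}
\newcommand{\measy}{\mu_{\mathrm{easy}}}
\DeclareMathOperator{\Int}{int}

\title{When does a random agent prefer more power?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tarsney (2025) states two principal theorems about agents with randomly generated
goals. The positive one says that such an agent will probably choose a situation
whose available lotteries contain, in their interior, a relabeled copy of the
lotteries available otherwise. The negative one says that no complete ranking of
situations predicts the agent's choices in this way. I give a simpler proof of the
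negative theorem, at full strength. The positive theorem turns out to be false as
stated. It becomes true when the relabeling is its own inverse, and then has a proof
of a few lines. No other relabeling can be allowed: for a permutation of order
$m\ge2$, the best lower bound on the probability of choosing more power is $1/m$.
\end{abstract}

\section{Introduction}

One reason to worry about advanced artificial agents is that power helps with nearly
any project, so that an agent might seek it almost regardless of what it ultimately
wants. This is an instance of the \emph{instrumental convergence} thesis of
\citet{omohundro2008} and \citet{bostrom2012}. Formal versions have been proved for
Markov decision processes \citep{turner2021} and for a broad class of decision
procedures \citep{turner2022}, though how much they tell us about real risks is
disputed.\footnote{For a recent critical assessment, see \citet{thorstad2026}.}

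\citet{tarsney2025} studies the thesis for finite decision trees, assuming very
little about how the agent's utility function is generated. His positive results
culminate in his Proposition 4, and his negative result is his Proposition 5. In
terms to be defined below, they read as follows.

\begin{description}
\item[(T4)] Permuted interiority is strictly, but not absolutely, instrumentally
convergent.
\item[(T5)] No total reflexive relation on decision trees is weakly instrumentally
convergent and has a strictly instrumentally convergent irreflexive part.
\end{description}

My aim is to settle both claims as simply as possible. For (T5), I prove the whole
statement by comparing a sure outcome with a uniform lottery. For (T4), I do not
prove the whole statement, because it is false for every set of three or more
outcomes. I give a counterexample, prove the claim for \emph{involutions}
(permutations that are their own inverses), and show that it fails for every other
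permutation. Tarsney's argument for (T4) draws on two of his earlier propositions,
hyperplane separation, and an intermediate value argument along a segment of utility
functions. The proof of the corrected claim needs none of these.

The closest precedent for that proof is \citet{turner2021}. Their definition of one
option set containing a copy of another already requires an involution (their
Definition 6.1). The idea of pairing each utility function with its image under the
involution is also theirs, and is developed further by \citet{turner2022}. Pairing
yields a probability of at least one half. To get \emph{more} than one half, I add
the observation that the involution leaves some non-constant utility function
unchanged. The counterexample is a majority cycle of the kind familiar since
Condorcet,\footnote{For probabilistic versions of such cycles, and the question of
how large the majorities in them can be, see \citet{steinhaus1959} and
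\citet{usiskin1964}.} and the ``easy to please'' and ``hard to please'' agents used
below are Tarsney's. I know of no earlier correction of (T4), or other proof of (T5).

I begin by recalling Tarsney's framework (\S\ref{s:setup}) and his notions of
convergence (\S\ref{s:convergence}). I then take up the positive claim
(\S\ref{s:power}) and the negative one (\S\ref{s:incomplete}), and close with two
remaining questions (\S\ref{s:conclusion}). The sharp bound for arbitrary
permutations, on which none of the other proofs depends, is proved in an appendix.

\section{Setup}
\label{s:setup}

Fix a set of outcomes $\Out=\{o_1,\dots,o_n\}$ with $n\ge3$, and let $\Delta$ be the
set of lotteries over it. A \emph{decision tree} $t$ is a finite tree of choice nodes
and chance nodes, with outcomes at its leaves. Write $\Lot(t)\subseteq\Delta$ for the
compact set of lotteries that an agent can obtain in $t$ by some strategy, possibly
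randomized. Interiors of sets of lotteries are taken within the hyperplane where the
coordinates sum to $1$.\footnote{This is the reading shown in Tarsney's figures and
used in his \S6. In $\mathbb{R}^{\Out}$ itself, every set of lotteries has empty
interior.}

A \emph{utility function} is a point $u$ of the cube $[0,1]^{\Out}$, and ``open''
will mean open in this cube. Let $u(l)$ be the expected utility of a lottery $l$, and
let $u(t)=\max_{l\in\Lot(t)}u(l)$. This is a continuous function of $u$. So for any
trees $t$ and $s$, the set of $u$ with $u(t)>u(s)$ is open.

A permutation $\pi$ of $\Out$ acts on lotteries and utility functions by
$(\pi l)(\pi o)=l(o)$ and $(\pi u)(\pi o)=u(o)$. Hence $(\pi u)(\pi l)=u(l)$. It acts
on trees by relabeling their leaves, so that $\Lot(\pi t)=\pi\Lot(t)$.

For building examples, it helps to have a way of slightly enlarging an agent's
options. Given $0<\delta<1$, let $t^{\delta}$ be the tree in which the agent faces
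$t$ with probability $1-\delta$, and otherwise picks any outcome she likes. Then
\[
\Lot(t^\delta)=(1-\delta)\Lot(t)+\delta\Delta
\qquad\text{and}\qquad
u(t^\delta)=(1-\delta)u(t)+\delta\max_o u(o)\le u(t)+\delta .
\]
If all lotteries in $\Lot(t)$ have full support, then
$\Lot(t)\subseteq\Int\Lot(t^\delta)$, since each such $l$ lies in the open set
$(1-\delta)l+\delta\Int\Delta$.

\section{Instrumental convergence}
\label{s:convergence}

Call a probability distribution $\mu$ on $[0,1]^{\Out}$ \emph{admissible} if it meets
Tarsney's three conditions:
\begin{description}
\item[Symmetry] $\mu$ is invariant under permutations of $\Out$.
\item[Regularity] Every set of positive volume has positive probability. In
particular, every non-empty open set does.
\item[Non-uniformity] The constant utility functions have probability zero.
\end{description}
A \emph{random agent} draws $u$ from an admissible $\mu$, maximizes expected utility,
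and breaks ties with a fair coin. Offered the trees $t$ and $s$, she takes $t$ with
probability
\[
C_\mu(t,s)=\mu\{u:u(t)>u(s)\}+\tfrac12\,\mu\{u:u(t)=u(s)\}.
\]
A reflexive relation on trees is \textbf{weakly instrumentally convergent} if
$C_\mu(t,s)\ge\frac12$ whenever it ranks $t$ at least as high as $s$ and $\mu$ is
admissible. An irreflexive relation is \textbf{strictly instrumentally convergent} if
$C_\mu(t,s)>\frac12$ whenever it ranks $t$ above $s$ and $\mu$ is admissible. It is
\textbf{absolutely instrumentally convergent} if $C_\mu(t,s)=1$ in all such cases.

Two admissible distributions will be useful. Choose a \emph{special} outcome
uniformly at random. A \emph{hard to please} agent gives it utility $1$ and all other
outcomes utility $0$. An \emph{easy to please} agent gives it utility $0$ and all
others utility $1$. Let $\mhard$ and $\measy$ produce these agents, respectively,
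with probability $\frac9{10}$, and otherwise draw $u$ uniformly from the
cube.\footnote{A reader who wants these distributions to have densities can spread
each atom uniformly over a small cube at the same corner. The arguments below use
only finitely many strict preferences, which survive this change.}

\section{Is permuted interiority a convergent instrumental goal?}
\label{s:power}

Tarsney's last two notions of power compare sets of lotteries up to a relabeling of
outcomes.

\begin{description}
\item[Permuted Inclusion] $t\succcurlyeq_{p3}s$ iff $\pi\Lot(s)\subseteq\Lot(t)$ for
some permutation $\pi$.
\item[Permuted Interiority] $t\succ_{p4}s$ iff $t\succ_\pi s$ for some permutation
$\pi$, where $t\succ_\pi s$ means that $\pi\Lot(s)\subseteq\Int\Lot(t)$.
\end{description}

Besides (T4), he claims in his Proposition 3 that $\succcurlyeq_{p3}$ is weakly
convergent. A single example refutes both claims.

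\begin{proposition}\label{p:false}
There are trees $t\succ_{p4}s$ with $C_{\measy}(t,s)\le\frac25$. Hence $\succ_{p4}$
is not strictly instrumentally convergent, and $\succcurlyeq_{p3}$ is not weakly
instrumentally convergent.
\end{proposition}

\begin{proof}
Let $s$ consist of a single lottery $l$ with $l(o_1)>\dots>l(o_n)>0$. Let $\pi$ be
the cycle $o_1\mapsto o_2\mapsto\dots\mapsto o_n\mapsto o_1$, and put
$t=(\pi s)^\delta$, so that $t\succ_\pi s$. Each of $o_2,\dots,o_n$ is strictly less
likely under $l$ than under $\pi l$. So an easy to please agent strictly prefers $s$
to $\pi s$ unless her special outcome is $o_1$. For small enough $\delta$, the same
is true with $t$ in place of $\pi s$. Therefore
$C_{\measy}(t,s)\le\frac9{10}\cdot\frac1n+\frac1{10}\le\frac25$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Outcome with utility $0$ & $o_1$ & $o_2$ & $o_3$\\
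\midrule
$u(s)$ & $30/60$ & $\mathbf{40/60}$ & $\mathbf{50/60}$\\
$u(t)$ & $\mathbf{51/60}$ & $33/60$ & $42/60$\\
\bottomrule
\end{tabular}
\caption{The counterexample with $l=(\frac12,\frac13,\frac16)$,
$\pi l=(\frac16,\frac12,\frac13)$ and $\delta=\frac1{10}$. Two of the three easy to
please agents choose the less powerful tree $s$.}
\label{tab:example}
\end{table}

Table \ref{tab:example} works through the case $n=3$. What went wrong? Tarsney's
proofs of both claims use the premise that a random agent is equally likely to choose
$s$ or $\pi s$. But symmetry gives only $C_\mu(s,\pi s)=C_\mu(\pi s,\pi^2s)$, which
allows $s,\pi s,\pi^2s,\dots$ to form a majority cycle. The premise does follow if
$\pi$ is an involution, meaning that $\pi^2$ is the identity. This suggests the
following repair.

\begin{description}
\item[Swapped Interiority] $t\succ_{*}s$ iff $t\succ_\pi s$ for some involution $\pi$
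(possibly the identity).
\end{description}

\begin{proposition}\label{p:main}
$\succ_*$ is strictly but not absolutely instrumentally convergent.
\end{proposition}

\begin{proof}
For any permutation $\pi$, if $t\succ_\pi s$ then
\begin{equation}\label{e:key}
(\pi u)(t)>u(s)\qquad\text{for every non-constant }u.
\end{equation}
Indeed, if $l$ is best for $u$ in $\Lot(s)$, then $\pi l$ is worth $u(s)$ to $\pi u$.
As $\pi l$ is interior to $\Lot(t)$, it can be improved within $\Lot(t)$ by moving a
little probability from a worse outcome to a better one.

Now let $\pi$ be an involution, and let $W$ be the open set $\{u:u(t)>u(s)\}$. If a
non-constant $u$ is outside $W$, then \eqref{e:key}, applied to $u$ and to $\pi u$,
gives
\[
(\pi u)(t)>u(s)\ge u(t)>(\pi u)(s),
\]
so $u\in\pi W$. Thus $\mu(W\cup\pi W)=1$. The indicator function of
$\{o_1,\pi o_1\}$ is fixed by $\pi$, and is non-constant since $n\ge3$. By
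\eqref{e:key} it lies in $W$, and hence in the open set $W\cap\pi W$. Symmetry and
regularity now give
\[
2\mu(W)=\mu(W)+\mu(\pi W)=1+\mu(W\cap\pi W)>1 .
\]
So $C_\mu(t,s)>\frac12$. (Since $C_\mu(t,t)=\frac12$, this also shows that $\succ_*$
is irreflexive.)

To see that convergence is not absolute, let $s$ be a single full-support lottery $l$
with $l(o_1)>l(o_2)$, let $\pi$ swap $o_1$ and $o_2$, and put $t=(\pi s)^\delta$ with
$\delta<l(o_1)-l(o_2)$. Then $t\succ_*s$. But the open set $\{u:u(s)>u(t)\}$ contains
the indicator function of $o_1$, so it has positive probability.
\end{proof}

The same reasoning covers Tarsney's Propositions 2 and 3. When $\pi$ is the identity,
\eqref{e:key} says that interiority without relabeling is absolutely convergent,
which is his Proposition 2. When $\pi$ is an involution and we know only that
$\pi\Lot(s)\subseteq\Lot(t)$, then $u(s)>u(t)$ implies
$(\pi u)(t)\ge u(s)>u(t)\ge(\pi u)(s)$. So $\pi$ maps the agents who strictly prefer
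$s$ to agents who strictly prefer $t$, and $C_\mu(t,s)\ge\frac12$. This is the
pairing argument of \citet{turner2021}, and it restores the positive part of his
Proposition 3 for involutions.

One might hope that some further permutations are harmless, or that the trouble comes
only from lopsided distributions like $\measy$. Neither is so. Recall that the
\emph{order} of $\pi$ is the least $m\ge1$ for which $\pi^m$ is the identity.

\begin{proposition}\label{p:sharp}
Let $\pi$ have order $m\ge2$, and let $\mu$ be admissible.
\begin{enumerate}
\item[(a)] If $t\succ_\pi s$, then $C_\mu(t,s)>1/m$.
\item[(b)] If $\mu$ almost surely gives different outcomes different utilities, then
the infimum of $C_\mu(t,s)$ over all pairs $t\succ_\pi s$ is exactly $1/m$.
\end{enumerate}
\end{proposition}

The proof is in the appendix. Part (b) applies, for instance, when utilities are
independent and uniform on $[0,1]$. Together with Proposition \ref{p:main}, it shows
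that $\succ_\pi$ is strictly convergent if and only if $\pi$ is an involution.

\section{No convergent ranking is complete}
\label{s:incomplete}

I turn to (T5). The condition on the irreflexive part is not needed, as Tarsney's own
proof also shows, so I state the result without it.

\begin{proposition}\label{p:incomplete}
No total reflexive relation on decision trees is weakly instrumentally convergent.
\end{proposition}

\begin{proof}
Let $t$ yield $o_1$ for sure, and let $s$ yield the uniform lottery. A hard to please
agent strictly prefers $s$ unless her special outcome is $o_1$. An easy to please
agent strictly prefers $t$ unless her special outcome is $o_1$. So both
$C_{\mhard}(t,s)$ and $C_{\measy}(s,t)$ are at most
$\frac9{10}\cdot\frac1n+\frac1{10}\le\frac25$. A weakly convergent relation can
therefore rank $t$ and $s$ in neither order.
\end{proof}

Tarsney's proof compares two menus of $n$ lotteries each, one letting the agent
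eliminate an outcome and the other letting her boost one, and computes their values
for the two kinds of agent. The proof above needs no menus and no such computation.
It also gives more, since neither tree contains a choice node: convergent rankings
are already incomplete on situations in which the agent controls nothing.

\section{Conclusion}
\label{s:conclusion}

Tarsney's overall picture survives. There is a notion of power, going beyond
inclusion, that every random agent is more likely than not to pursue, and no such
notion ranks all situations. But that notion has to be narrower than permuted
interiority. Two questions seem worth pursuing.

First, Proposition \ref{p:sharp} says which \emph{permutations} are safe, but not
which \emph{pairs of trees} are. Is there a geometric condition on $\Lot(t)$ and
$\Lot(s)$ that is necessary and sufficient for every random agent to favor $t$?

Second, should convergence be defined by counting agents at all? Integrating
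\eqref{e:key} and using symmetry shows that $t\succ_{p4}s$ implies
$\int u(t)\,d\mu>\int u(s)\,d\mu$ for every admissible $\mu$, whatever the
permutation. So permuted interiority always raises average optimal value, the
quantity on which \citet{turner2021} base their measure of power, even when most
agents would turn it down. Which of these facts matters more depends on whether we
want to evaluate an agent's position or to predict her choice.

\appendix
\section{Appendix: Proof of Proposition \ref{p:sharp}}

\begin{proof}[Proof of (a)]
Let $N$ be the set of non-constant utility functions, and let
$W=\{u:u(t)>u(s)\}\subseteq N$. For $u\in N$, apply \eqref{e:key} to
$u,\pi u,\dots,\pi^{m-1}u$ and add. Since $\pi^m u=u$, the result is
\[
\sum_{j=0}^{m-1}(\pi^ju)(t)>\sum_{j=0}^{m-1}(\pi^ju)(s),
\]
so some $\pi^ju$ lies in $W$. Thus the open sets $W,\pi W,\dots,\pi^{m-1}W$ have
union $N$. Being permuted copies of one another, they are all non-empty.

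The set $N$ is connected. For it is the union of the convex sets
$N_{xy}=\{u:u(x)>u(y)\}$, where $x$ and $y$ are distinct outcomes. Any two of these
meet unless they are $N_{xy}$ and $N_{yx}$, and those both meet $N_{xz}$ for a third
outcome $z$.

So two of the $m$ copies of $W$ overlap, in a non-empty open set. Almost every $u$
lies in at least one copy, and with positive probability $u$ lies in at least two.
Each copy has probability $\mu(W)$, so $m\,\mu(W)>1$.
\end{proof}

\begin{proof}[Proof of (b)]
Fix a lottery whose $n$ probabilities are positive and distinct. Let $Q$ be the set
of its $n!$ permutations, whose average is the uniform lottery $c$. The action of
$\pi$ divides $Q$ into cycles of length $m$. So we can assign labels
$k(q)\in\{0,\dots,m-1\}$ such that $k(\pi^{-1}q)\equiv k(q)+1\pmod m$.

For $0<\varepsilon<1/m$, let $s_\varepsilon$ offer a choice among the lotteries
\[
q+\varepsilon\,k(q)\,(c-q),\qquad q\in Q .
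\]
Then $\pi s_\varepsilon$ offers the lotteries $q+\varepsilon\,k(\pi^{-1}q)\,(c-q)$,
for $q\in Q$. These have full support, so the tree
$t_\varepsilon=(\pi s_\varepsilon)^{\varepsilon^2}$ satisfies
$t_\varepsilon\succ_\pi s_\varepsilon$.

Suppose $u$ takes $n$ distinct values. It has a unique best lottery $q_u$ in $Q$,
namely the one that orders the outcomes as $u$ does, since any other is improved by
exchanging two probabilities. Put $g=u(q_u)-u(c)$, which is positive. For all small
enough $\varepsilon$, the lottery derived from $q_u$ is best in both $s_\varepsilon$
and $\pi s_\varepsilon$, so that
\[
u(s_\varepsilon)=u(q_u)-\varepsilon g\,k(q_u),\qquad
u(\pi s_\varepsilon)=u(q_u)-\varepsilon g\,k(\pi^{-1}q_u).
\]
If $k(q_u)\ne m-1$, it follows that for all small enough $\varepsilon$,
\[
u(t_\varepsilon)\le u(\pi s_\varepsilon)+\varepsilon^2
=u(s_\varepsilon)-\varepsilon g+\varepsilon^2<u(s_\varepsilon).
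\]
By symmetry, $q_u$ is uniformly distributed on $Q$, so $k(q_u)\ne m-1$ with
probability $1-1/m$. Fatou's lemma then gives
$\limsup_{\varepsilon\to0}C_\mu(t_\varepsilon,s_\varepsilon)\le1/m$. Together with
(a), this proves the claim.
\end{proof}

\end{document}
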